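# A Short Proof of Universal Approximation for Three Bodies Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Three Bodies Recurrent Neural Network (TBRNN), the hidden neurons act on one another only through pairwise products. The main theorem of Altshuler's proposal states that these networks, with any continuous sigmoidal activation, approximate every open dynamical system over a finite horizon. This work derives the theorem from one observation: the voltages of all neurons of all TBRNNs form a vector space that separates input histories. The classical argument for networks with one hidden layer then applies directly. The transition map is never approximated, no memory circuit is built, and no error is propagated through time. The result is approximation in probability for every measurable system, and uniform approximation on exactly those compact sets where it is possible.

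## 1 Introduction

Recurrent neural networks (RNN) are commonly used to model open dynamical systems, that is, systems of the form

$$s_{t+1}=g(s_t,u_t),\qquad y_t=h(s_t), \tag{1}$$

with states $s_t\in\mathbb R^H$, inputs $u_t\in\mathbb R^I$ and outputs $y_t\in\mathbb R^n$, for $t=1,\dots,T$. Motivated by enzyme reactions, Altshuler [1] introduced the TBRNN, in which the linear recurrent term of an RNN is replaced by a purely quadratic one. Theorem B.5 of [1] asserts that TBRNNs approximate (1) arbitrarily well whenever $g$ is measurable and $h$ is continuous.

Three approaches to theorems of this kind are well established. The first, used by Schäfer and Zimmermann [12] and followed in [1], approximates $g$ by a feed-forward network and tracks the resulting error in time. The second, used by Lo [10] and by Bishop and Bonilla [2], stores the past inputs and passes them to a feed-forward network. Relatedly, Hammer [7] proved that RNNs approximate measurable functions of sequences in probability. The third applies the Stone–Weierstrass theorem on a space of input histories, as in Boyd and Chua [3] and Grigoryeva and Ortega [6].

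The proof below is closest to the third approach, from which it takes the use of histories and of networks placed side by side. Its density argument is that of Hornik, Stinchcombe and White [8], in the well-known variant with exponentials (see [11]). That this argument works for abstract separating families of functions is also known; see Cuchiero, Schmocker and Teichmann [4]. The contribution here is Lemma 3.1, which shows that the network's own voltages are such a family.

Apart from elementary analysis, only two textbook results are used:

- **Stone–Weierstrass** [5, §4.7]. Let $K$ be a compact Hausdorff space. A subalgebra of $C(K,\mathbb R)$ that contains the constants and separates points is uniformly dense.
- **Lusin** [9, Theorem 17.12]. Let $\mu$ be a Borel probability measure on $\mathbb R^d$, let $F:\mathbb R^d\to\mathbb R^m$ be Borel measurable, and let $\epsilon>0$. Then $F|_K$ is continuous for some compact $K$ with $\mu(K)>1-\epsilon$.

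## 2 Methods

### 2.1 TBRNN model

Throughout, $f:\mathbb R\to\mathbb R$ is a fixed continuous *sigmoidal* function: it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. In particular, $f$ is bounded. It need not be monotone or differentiable.

**Definition 1** ([1, Definition 1]). *An element of $TBRNN^{I,n}(f)$ with $N$ neurons is a system*

$$x_{t+1}=f\left(x_t^T\otimes\mathcal W\otimes x_t+Bu_t-\theta\right),\qquad \hat y_t=Cx_t, \tag{2}$$

*where $\mathcal W\in\mathbb R^{N\times N\times N}$, $B\in\mathbb R^{N\times I}$, $\theta\in\mathbb R^N$ and $C\in\mathbb R^{n\times N}$. Here $f$ acts coordinatewise, and $(x^T\otimes\mathcal W\otimes x)_i=\sum_{j,k}\mathcal W_{ijk}x_jx_k$.*

The initial state is left unspecified in [1]. We take

$$x_1=f(As_1+a),$$

with $A\in\mathbb R^{N\times H}$ and $a\in\mathbb R^N$ chosen together with the other weights. If $s_1$ is fixed, this is just a fixed initial vector. If $s_1$ varies, it lets one network serve all initial states.

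### 2.2 Histories and voltages

A *history* of length $t$ is a point $w=(s_1,u_1,\dots,u_{t-1})$ of $X_t:=\mathbb R^H\times(\mathbb R^I)^{t-1}$. Let

$$X:=X_1\sqcup\dots\sqcup X_T,$$

with the disjoint union topology. Write $(w,u)$ for the history $w$ followed by the input $u$.

**Definition 2.** *The voltage of neuron $i$ in a TBRNN is the function $v_i:X\to\mathbb R$ given recursively by*

$$v_i(s)=A_is+a_i\quad(s\in X_1),\qquad v_i(w,u)=\sum_{j,k}\mathcal W_{ijk}\,f(v_j(w))\,f(v_k(w))+B_iu-\theta_i. \tag{3}$$

*We call $(A_i,a_i,\mathcal W_i,B_i,\theta_i)$ the incoming weights of neuron $i$. Let $\mathcal V$ be the set of all voltages of all neurons in all TBRNNs.*

By (2), the state of neuron $i$ after the history $w$ is $f(v_i(w))$. The network output is therefore

$$\hat Y(w)=C\big(f(v_1(w)),\dots,f(v_N(w))\big)^T.$$

Two operations leave all existing voltages unchanged. We may place networks *side by side*, with no connections between them. We may also *append* a neuron that has arbitrary incoming weights and feeds no neuron.

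### 2.3 Approximation criteria

As in [8, 12], "measurable" means Borel measurable. The statement of Theorem B.5 in [1] does not say how accuracy is measured. Its proof uses a supremum over a compact set, but for measurable $g$ that criterion cannot always be met.

For example, let $H=I=n=1$, $g(s,u)=\mathbf 1_{\{u>0\}}$, $h(s)=s$ and $s_1=0$. Then $y_2$ jumps by $1$ at $u_1=0$, while every $\hat y_2$ is continuous. The supremum of the error over $u_1\in[-1,1]$ is thus at least $1/2$.

In general, uniform approximation on a compact set requires the outputs to be continuous on that set, because a uniform limit of continuous functions is continuous. We prove that this necessary condition is sufficient. For arbitrary measurable $g$ we prove approximation in probability, which is the criterion of [8] for measurable targets.

## 3 TBRNNs approximate every open dynamical system

### 3.1 Voltages separate histories

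**Lemma 3.1.** *$\mathcal V$ is a vector space of continuous functions on $X$. It contains the constants and separates points.*

*Proof.* Weights that are not mentioned are zero.

1. *Continuity.* This follows from (3) by induction on the length of the history.

2. *Constants.* A neuron with $a_i=c$ and $\theta_i=-c$ has constant voltage $c$.

3. *Linearity.* Given $v,v'\in\mathcal V$, place their networks side by side. Append a neuron whose incoming weights are $\alpha$ times those of $v$ plus $\beta$ times those of $v'$. The right-hand sides of (3) are linear in the incoming weights, so its voltage is $\alpha v+\beta v'$.

4. *Separation.* Let $w\ne w'$, and use induction on the shorter of their lengths. A single neuron separates them if exactly one lies in $X_1$ (use $a_i$), if both lie in $X_1$ (use $A_i$), or if they end in different inputs (use $B_i$).

   Otherwise $w=(p,u)$ and $w'=(p',u)$ with $p\neq p'$. By induction some voltage $v_j$ separates $p$ and $p'$. Replacing $v_j$ by $\alpha v_j+\beta\in\mathcal V$, we can give it any two values at $p$ and $p'$. Since $f^2$ is not constant, we may thus assume that $f(v_j(p))^2\ne f(v_j(p'))^2$. Append a neuron $i$ with $\mathcal W_{ijj}=1$. Then

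   $$v_i(w)=f(v_j(p))^2\neq f(v_j(p'))^2=v_i(w').\qquad\square$$

### 3.2 Universality on histories

**Lemma 3.2.** *On every interval $[-M,M]$, the function $e^z$ is a uniform limit of finite sums $\sum_k c_kf(\alpha_kz+\beta_k)$.*

*Proof.* Let $\chi$ be the indicator function of $(0,\infty)$. For $|z|\le M$,

$$e^z=e^{-M}+\int_{-M}^{M}\chi(z-r)\,e^r\,dr.$$

Replacing $\chi(z-r)$ by $f(\lambda(z-r))$ changes the integral by at most

$$e^M\int_{-2M}^{2M}|f(\lambda r)-\chi(r)|\,dr,$$

which tends to $0$ as $\lambda\to+\infty$ by bounded convergence. For fixed $\lambda$, the new integrand is uniformly continuous on $[-M,M]^2$, so its Riemann sums in $r$ converge uniformly in $z$. These sums have the required form. So does the constant $e^{-M}$, being a multiple of any nonzero value $f(\beta)$. $\square$

**Theorem 3.3.** *Let $K\subset X$ be compact, let $F:K\to\mathbb R^n$ be continuous, and let $\epsilon>0$. Then some TBRNN satisfies $|F-\hat Y|<\epsilon$ on $K$.*

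*Proof.* Since $e^ve^{v'}=e^{v+v'}$, Lemma 3.1 shows that $\operatorname{span}\{e^v:v\in\mathcal V\}$ is an algebra of continuous functions that contains the constants and separates points. By Stone–Weierstrass it is dense in $C(K,\mathbb R)$.

Each $v\in\mathcal V$ is bounded on $K$. By Lemma 3.2, $e^v$ is a uniform limit on $K$ of sums $\sum_kc_kf(\alpha_kv+\beta_k)$, and $\alpha_kv+\beta_k\in\mathcal V$. Hence $\operatorname{span}\{f\circ v:v\in\mathcal V\}$ is dense as well.

Approximate each coordinate of $F$ to within $\epsilon/(2n)$ from this span. Place the finitely many networks involved side by side, and use the coefficients as the rows of $C$. $\square$

### 3.3 Universality for open dynamical systems

The outputs $y_t$ of (1) and $\hat y_t$ of (2) are now regarded as functions of $(s_1,u_1,\dots,u_{T-1})\in X_T$.

**Theorem 3.4** (TBRNN universal approximation). *Let $f$ be a continuous sigmoidal function, $g:\mathbb R^H\times\mathbb R^I\to\mathbb R^H$ measurable and $h:\mathbb R^H\to\mathbb R^n$ continuous. Let $T\in\mathbb N$ and $\epsilon>0$.*

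**(a)** *Let $K\subset X_T$ be a compact set such that $y_1|_K,\dots,y_T|_K$ are continuous. (If $g$ is continuous, every compact set qualifies.) Then some element of $TBRNN^{I,n}(f)$ satisfies*

$$\max_{1\le t\le T}|y_t-\hat y_t|<\epsilon\quad\text{on }K.$$

**(b)** *For every Borel probability measure $\mu$ on $X_T$, some element of $TBRNN^{I,n}(f)$ satisfies*

$$\mu\Big(\max_{1\le t\le T}|y_t-\hat y_t|<\epsilon\Big)>1-\epsilon.$$

*Proof.* (a) Let $Y(w)$ be the output of (1) after the history $w$, and let $\pi_t:X_T\to X_t$ be truncation. Then $y_t=Y\circ\pi_t$ and $\hat y_t=\hat Y\circ\pi_t$. The set $K^*:=\bigcup_t\pi_t(K)$ is compact. For every closed $D\subset\mathbb R^n$, the set

$$K^*\cap Y^{-1}(D)=\bigcup_{t=1}^T\pi_t\big(K\cap y_t^{-1}(D)\big)$$

is compact, hence closed. So $Y|_{K^*}$ is continuous, and Theorem 3.3 applies to it.

(b) The map $(y_1,\dots,y_T)$ is Borel, since each $y_t$ is a composition of Borel maps. By Lusin's theorem, its restriction to some compact $K$ with $\mu(K)>1-\epsilon$ is continuous. Apply (a). $\square$

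Applying the theorem to the output map $s\mapsto(s,h(s))$ shows that the states $s_t$ can also be recovered by a linear readout.

## 4 Comparison with earlier proofs

For $T=2$, fixed $s_1$, $g(s,u)=F(u)$ and $h(s)=s$, Theorem 3.4(a) is the classical universality theorem for networks with one hidden layer. Every proof must therefore establish or cite that theorem. Section 3.2 is a standard short proof of it, with the affine functions replaced by $\mathcal V$. All that recurrence and three-body coupling add to the network construction is Lemma 3.1, which contains no estimate. The earlier routes need more:

1. **The original proof.** The argument of [1] proves a feed-forward theorem for quadratic neurons and transports the state space to a cube. It then applies the feed-forward theorem three times, propagates the error in time, changes variables in the tensor, and enlarges the state to make the readout linear.

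2. **Reduction to an RNN.** A neuron held at a nonzero constant turns quadratic terms into linear ones, so one could appeal to [12]. This moves the work into the citation. Written out, the route needs the feed-forward theorem, an induction that confines the perturbed trajectory and bounds its error, a change of state variable, and an enlarged state for $h$. The induction uses continuity of $g$, so the measurable case needs a further approximation of the system itself.

3. **Storing the inputs.** The construction in [2] builds a counter and a delay line from ReLU neurons and adds feed-forward layers. It uses the fact that ReLU is linear on a half-line. For an arbitrary continuous sigmoid, that delay line would have to be approximated and its error controlled. The extra layers would also have to be absorbed into (2).

4. **Stone–Weierstrass for an auxiliary class.** In [3, 6], density is first proved for classes of systems that are closed under products. To reach sigmoidal networks with a linear readout, [6] then approximates the auxiliary state equation and controls the resulting error.

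The present proof avoids these steps because the voltages are used exactly as the network produces them. Every approximation error enters at the readout, which feeds nothing back. Like the proof in [1], it gives no bound on the number of neurons.
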